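\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ls}{\mathbf L^{\alpha_1}}
\newcommand{\Lf}{\mathbf L^{\alpha_2}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\As}[1]{$(\mathbf{A_{#1}})$}

\begin{document}

\title{\bf A Short Proof of Quantitative Averaging\\
in Multiscale Stochastic Control with Stable Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the averaging theorem of Zhang, Zhang and Zhang for
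slow-fast control systems with additive stable noises of indices
$\alpha_1,\alpha_2\in(1,2)$, with one necessary correction to its statement.
As in their work, the fast drift is dissipative, the slow drift and running cost
are bounded in the fast variable and separate it additively from the control,
and the terminal cost depends only on the slow variable. For Lipschitz
coefficients, we freeze the slow variable on overlapping time windows and obtain
the rate $(\eps\log(1/\eps))^{1/2}$ for the slow paths, uniformly in the control,
and for the value functions. For coefficients with bounded second derivatives, a
reflection of the slow noise improves the order for the value functions to any
number below $(1+(\alpha_1-1)^2)/2$, and gives the rate $\eps\log(1/\eps)$ if the
slow drift is also bounded. This covers every exponent reached at the end of the
original proof. The exponent $p>1$ printed in the original statement is shown to
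be impossible. No Poisson equation is used.
\end{abstract}

\section{Introduction.}

The subject of this paper is the controlled slow-fast system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
dX^\eps_s&=b(X^\eps_s,Y^\eps_s,v_s)\,ds+d\Ls_s, & X^\eps_t&=x\in\R^n,\\
dY^\eps_s&=\eps^{-1}c(X^\eps_s,Y^\eps_s)\,ds+\eps^{-1/\alpha_2}d\Lf_s,
 & Y^\eps_t&=y\in\R^m.
\end{aligned}
\right.
\end{equation}
The pair $(\Ls,\Lf)$ is a L\'evy process in a filtration $(\cF_s)$. Its components
are independent and have generators $-(-\Delta)^{\alpha_i/2}$, $1<\alpha_i<2$.
The control $v$ belongs to the class $\cU$ of progressively measurable processes
with values in a compact set $U$. For a horizon $T$ and a discount rate
$\lambda>0$, the value function is
\begin{equation}\label{value}
u^\eps(t,x,y)=\sup_{v\in\cU}J^\eps(v),\qquad
J^\eps(v)=\E\Big[e^{-\lambda(T-t)}g(X^\eps_T,Y^\eps_T)
-\int_t^Te^{-\lambda(s-t)}L(X^\eps_s,Y^\eps_s,v_s)\,ds\Big].
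\end{equation}
The problem is to find how fast $X^\eps$ and $u^\eps$ approach their averaged
counterparts $\bar X$ and $\bar u$ as $\eps\to0$.

For systems without control there are two classical methods: the time
discretization of Khasminskii \cite{Kh}, and the Poisson equation, developed by
Pardoux and Veretennikov \cite{PV} and used for sharp rates by Br\'ehier
\cite{Br}. For stable noise, Bao, Yin and Yuan \cite{BYY} used the first method.
Sun, Xie and Xie \cite{SXX} used the second to obtain strong order $1-1/\alpha$
and, for bounded $b$, weak order $1$; see \cite{YY} for multiplicative noise.
Kassing and Miwa \cite{KM} point out that time discretization can reach the
optimal rate only if its martingale errors are estimated jointly over the whole
time interval.

For controlled diffusions, the usual route passes through the
Hamilton--Jacobi--Bellman (HJB) equation and the perturbed test functions of Evans
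\cite{Ev}. We refer to Alvarez and Bardi \cite{AB} and Bardi and Kouhkouh
\cite{BK} for convergence, and to Ghilli and Marchi \cite{GM} for rates.
Zhang, Zhang and Zhang \cite{ZZZ} studied \eqref{sys} both in this way and by the
method of \cite{SXX}. Their main result, \cite[Theorem 2.2]{ZZZ}, concerns the range
\begin{equation}\label{range}
1<p<\frac{2\alpha_1\alpha_2}{\alpha_1+2\alpha_2}.
\end{equation}
It asserts that $\E\sup_s|X^\eps_s-\bar X_s|^p\to0$ uniformly in the control, and
that $|u^\eps-\bar u|\le C\eps^p$. The second assertion is false as printed:
Remark \ref{counter} below shows that no order above $1$ is possible. The proof in
\cite[Section 4.2]{ZZZ} ends with a different bound, which in the range
\eqref{range} reads
\begin{equation}\label{target}
|u^\eps-\bar u|\le C\eps^{p(1-1/\alpha_2)}.
\end{equation}

We prove the strong convergence and \eqref{target}, with better rates, under the
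hypotheses of \cite{ZZZ}. These are recalled in Section 2 and allow $b$ to grow
linearly in $x$. The proof rests on one construction. Cut time into blocks of
length $h\asymp\eps\log(1/\eps)$, and freeze the slow variable at the start of the
\emph{previous} block. The frozen fast process has then had a full block in which
to equilibrate. Up to small errors, the fluctuations over the even blocks form one
martingale and those over the odd blocks form another. Doob's inequality gives the
rate $\sqrt h$ for paths and values, for Lipschitz coefficients.

This already proves \eqref{target} whenever its exponent is below $1/2$. For the
remaining exponents, we reverse the sign of the slow noise on the window. This
cancels the first-order part of the freezing error, and a verification argument for
the effective HJB equation completes the proof. In contrast with \cite{SXX,ZZZ},
there is no corrector to construct and differentiate, no derivative of the fast
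flow, and no maximal estimate or It\^o formula for the fast process.

The individual devices are classical. Freezing is due to Khasminskii \cite{Kh}, and
separating dependent terms into blocks goes back to Bernstein \cite{Be}. The
reflection is an antithetic coupling, in the spirit of Giles and Szpruch \cite{GS}.
Regularity for fractional Hamilton--Jacobi equations by Duhamel's formula follows
Imbert \cite{Im} and Droniou and Imbert \cite{DI}. We prove the forms of these
tools that we need, and use no result of \cite{SXX} or \cite{ZZZ}.

Section 2 contains the assumptions and results. Section 3 carries out the freezing
argument, and Section 4 the verification argument. Section 5 has some closing
comments. Appendix A, which is not needed for the main theorem, derives the
qualitative convergence theorem of \cite{ZZZ} from the same lemmas.

We write $\br x=1+|x|$, and $\|\cdot\|_p$ for the norm of $L^p(\PP)$. Constants $C$
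may depend on the data, on the exponents under discussion and, in a locally bounded
way, on the starting point of \eqref{sys}. They never depend on $\eps$, on $v$ or
on $t\in[0,T]$.

\section{Assumptions and the main results}

All coefficients are Borel measurable. The following four conditions are in force
throughout.

\smallskip
\noindent\As{b}: $b$ is Lipschitz in $(x,y)$, uniformly in $v$, and
$|b(x,y,v)|\le K\br x$.

\smallskip
\noindent\As{c}: $c$ is Lipschitz, $\sup_x|c(x,0)|<\infty$, and for some $\beta>0$,
\[
(c(x,y)-c(x,y'))\cdot(y-y')\le-\beta|y-y'|^2\qquad\text{for all }x,y,y'.
\]
\noindent\As{L}: $L$ is Lipschitz in $(x,y)$, uniformly in $v$, and
$|L(x,y,v)|\le K\br x$.

\smallskip
\noindent\As{g}: $g$ is Lipschitz and $|g(x,y)|\le K\br x$.

\smallskip
After the noises are subtracted, \eqref{sys} is an ordinary differential equation
with Lipschitz right-hand side, so it can be solved path by path. The frozen
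equation
\begin{equation}\label{frozen}
dY^{x,y}_s=c(x,Y^{x,y}_s)\,ds+d\Lf_s,\qquad Y^{x,y}_0=y,
\end{equation}
has a unique invariant law $\mu^x$ (Lemma \ref{erg}). For a function $\phi(x,y)$,
possibly depending on further parameters, put
\[
\bar\phi(x)=\int\phi(x,y)\,\mu^x(dy),\qquad \tilde\phi=\phi-\bar\phi .
\]
With $H(x,y,q)=\sup_{v\in U}[b(x,y,v)\cdot q-L(x,y,v)]$, the effective HJB equation is
\begin{equation}\label{HJB}
\partial_tw-(-\Delta)^{\alpha_1/2}w+\bar H(x,\nabla w)-\lambda w=0,
\qquad w(T,\cdot)=\bar g .
\end{equation}
The qualitative result is \cite[Theorem 2.1]{ZZZ}, in the following locally uniform
form.

\begin{thm}\label{qual}
Under \As{b}, \As{c}, \As{L} and \As{g}, the functions $u^\eps$ converge, locally
uniformly on $[0,T)\times\R^n\times\R^m$, to the unique continuous viscosity solution
of \eqref{HJB} with at most linear growth.
\end{thm}

For rates we use a structural condition and, in part, a smoothness condition.

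\smallskip
\noindent\As{b,L}: $b=b_1(x,v)+b_2(x,y)$, $L=L_1(x,v)+L_2(x,y)$ and $g=g(x)$.

\smallskip
\noindent$(\mathbf A')$: The functions $c$, $g$ and, for some $v_0\in U$,
$b(\cdot,\cdot,v_0)$ and $L(\cdot,\cdot,v_0)$ are $C^2$ with bounded second
derivatives.

\smallskip
The averaged system and its value function are
\begin{equation}\label{avg}
d\bar X_s=\bar b(\bar X_s,v_s)\,ds+d\Ls_s,\quad \bar X_t=x,\qquad
\bar u(t,x)=\sup_{v\in\cU}\bar J(\bar X,v),
\end{equation}
where, for any process $Z$,
\[
\bar J(Z,v)=\E\Big[e^{-\lambda(T-t)}g(Z_T)
-\int_t^Te^{-\lambda(s-t)}\bar L(Z_s,v_s)\,ds\Big].
\]
We can now state the main theorem.

\begin{thm}\label{main}
Assume \As{b}, \As{c}, \As{L}, \As{g} and \As{b,L}. Let $0<\eps\le1/2$ and
$h=\beta^{-1}\eps\log(1/\eps)$.
\begin{enumerate}
\item[(i)] For every $1\le p<\alpha_1$,
\[
\sup_{v\in\cU}\E\sup_{t\le s\le T}|X^\eps_s-\bar X_s|^p\le Ch^{p/2},
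\qquad |u^\eps(t,x,y)-\bar u(t,x)|\le Ch^{1/2}.
\]
\item[(ii)] If $(\mathbf A')$ also holds, then
\[
|u^\eps(t,x,y)-\bar u(t,x)|\le C\eps^\kappa
\qquad\text{for every }\kappa<\frac{1+(\alpha_1-1)^2}{2}.
\]
If in addition $b$ is bounded, the right-hand side can be replaced by $Ch$.
\end{enumerate}
\end{thm}

\begin{remark}[Comparison with \cite{ZZZ}]
Our hypotheses follow from those of \cite[Theorem 2.2]{ZZZ}. Conditions \As{b},
\As{L} and \As{g} are standing assumptions there, and the growth bound in \As{b} is
used in the proof of that theorem. Condition $(\mathbf A')$ follows from
$b,c,L\in C_b^{2,3}$ and $g\in C^3_b$. Here we read $C_b^{2,3}$ as it is defined in
\cite{SXX} and used in \cite{ZZZ}, so that pure as well as mixed derivatives are
bounded.

Our conclusions contain the strong convergence and \eqref{target} in the whole range
\eqref{range}. Indeed, such a $p$ is less than $\alpha_1$, and with
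$\gamma=\alpha_1-1$,
\[
p\Big(1-\frac1{\alpha_2}\Big)
<\frac{2\alpha_1(\alpha_2-1)}{\alpha_1+2\alpha_2}
<\frac{2\alpha_1}{\alpha_1+4}<\frac{1+\gamma^2}2 .
\]
The last inequality is equivalent to $\gamma^3+(5\gamma^2-3\gamma+1)>0$, and the
quadratic has no real root.
\end{remark}

\begin{remark}[The rate $\eps^p$ with $p>1$ is false]\label{counter}
Take $n=m=1$, $b=g=0$, $c(x,y)=-y$ and $L=-\tanh y$, with any $\alpha_1,\alpha_2$.
All the hypotheses of \cite{ZZZ} hold. The variable $Y^{x,y}_s-ye^{-s}$ is
symmetric. Hence $\mu^x$ is symmetric, $\bar u=0$, and
$\theta(s):=\E\tanh Y^{x,y}_s>0$ when $y>0$. For $\eps\le T$,
\[
u^\eps(0,x,y)-\bar u(0,x)=\int_0^Te^{-\lambda s}\theta(s/\eps)\,ds
\ge\eps\,e^{-\lambda T}\int_0^1\theta(s)\,ds .
\]
In particular, the last bound in Theorem \ref{main} is optimal up to the logarithm.
Letting $y\to\infty$ with $\eps$ fixed shows that $C$ must be allowed to depend on
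the starting point.
\end{remark}

\section{Probabilistic method}

By a time shift we take $t=0$. We call the starting point $(x_0,y_0)$, drop the
superscript from $X^\eps$ and $Y^\eps$, and set
\[
\alpha=\alpha_1,\qquad \gamma=\alpha-1,\qquad
\Lambda=\br{x_0}+\sup_{s\le T}|\Ls_s|,\qquad
\cG_s=\cF_s\vee\sigma(\Ls_\tau:\tau\ge0).
\]
Thus $\Lambda$ is $\cG_0$-measurable, and the increments of $\Lf$ after time $s$ are
independent of $\cG_s$. L\'evy's maximal inequality and the tail of the stable law give
\begin{equation}\label{tail}
\PP\Big(\sup_{\tau\le s}|\Ls_\tau|>z\Big)\le Csz^{-\alpha},\qquad s,z>0 .
\end{equation}
Hence $\|\Lambda\|_p\le C$ for $p<\alpha$. By Gr\"onwall's inequality, for every control,
\begin{equation}\label{apriori}
\br{X_s}+|b(X_s,Y_s,v_s)|\le C\Lambda ,\qquad s\le T,
\end{equation}
with $C$ depending only on $K$ and $T$. The same bound holds for $\br{\bar X_s}$.
We may therefore assume that $\eps$ is so small that $\eps\le h\le1$.

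\subsection{The frozen equation}

Dissipativity is used through one deterministic fact. Suppose that $Z-Z'$ is
absolutely continuous and that
$\eps\frac d{d\tau}(Z_\tau-Z'_\tau)=c(a_\tau,Z_\tau)-c(a_\tau,Z'_\tau)+\eta_\tau$
for some paths $a$ and $\eta$. Then
$\eps\frac d{d\tau}|Z-Z'|\le-\beta|Z-Z'|+|\eta|$ almost everywhere, so
\begin{equation}\label{contr}
|Z_s-Z'_s|\le e^{-\beta(s-r)/\eps}|Z_r-Z'_r|
+\frac1\eps\int_r^se^{-\beta(s-\tau)/\eps}|\eta_\tau|\,d\tau .
\end{equation}
The last term is at most $\beta^{-1}\sup_{[r,s]}|\eta|$. The first consequence is
standard; compare \cite[Section 3.1]{SXX}.

\begin{lem}\label{erg}
We have $\E[\br{Y_s}\mid\cG_0]\le C$. Equation \eqref{frozen} has a unique invariant
law $\mu^x$. If $\phi$ is $1$-Lipschitz, then $\bar\phi$ is $C$-Lipschitz and
\begin{equation}\label{mix}
|\E\tilde\phi(x,Y^{x,y}_s)|\le Ce^{-\beta s}\br y\qquad\text{for all }x,y
\text{ and }s\ge0.
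\end{equation}
In particular, $|\tilde\phi(x,y)|\le C\br y$.
\end{lem}

\begin{proof}
Let $O_s=\eps^{-1/\alpha_2}\int_0^se^{-(s-\tau)/\eps}d\Lf_\tau$. This process is
independent of $\cG_0$, and $O_s$ has the law of $\Lf_1$ times a constant in $[0,1]$.
Apply \eqref{contr} to $Y$ and $O$, with $\eta=c(X,O)+O$. Since $|\eta|\le C\br O$,
the first claim follows. With $\eps=1$, \eqref{contr} gives in the same way
\[
\E|Y^{x,y}_s|\le e^{-\beta s}|y|+C,\qquad
|Y^{x,y}_s-Y^{x',y'}_s|\le e^{-\beta s}|y-y'|+C|x-x'| .
\]
So the frozen semigroup is a strict contraction for the Wasserstein distance $W_1$.
Its fixed point $\mu^x$ has first moment at most $C$, and
$W_1(\operatorname{Law}Y^{x,y}_s,\mu^x)\le Ce^{-\beta s}\br y$. This gives
uniqueness and \eqref{mix}. Letting $s\to\infty$ above gives
$W_1(\mu^x,\mu^{x'})\le C|x-x'|$, so $\bar\phi$ is Lipschitz.
\end{proof}

We now freeze the slow variable one block early. For $s\in[h,T]$ let
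\[
r=r(s)=(\lfloor s/h\rfloor-1)h,\qquad
\delta_s=\sup_{r\le\tau\le s}|\Ls_\tau-\Ls_r| .
\]
Then $h\le s-r<2h$, and $\delta_s$ is independent of $\cF_r$. Since $1<\alpha<2$,
integrating \eqref{tail} gives
\begin{equation}\label{delta}
\|\delta_s\|_p\le Ch^{1/\alpha}\quad(1\le p<\alpha),\qquad
\PP(\delta_s>1)\le\E[\delta_s^2\wedge\delta_s]\le Ch .
\end{equation}
For $\tau\ge r$ consider the three slow paths
\[
X^0_\tau=X_r,\qquad X^\pm_\tau=X_r\pm(\Ls_\tau-\Ls_r).
\]
Let $Y^0,Y^\pm$ solve the fast equation in \eqref{sys}, started from $Y_r$ at time
$r$, with $X^0,X^\pm$ in place of $X$. None of these processes depends on the control
after time $r$. Given a Lipschitz function $\phi$, write
\[
f_s=\tilde\phi(X_s,Y_s),\qquad f^0_s=\tilde\phi(X^0_s,Y^0_s),\qquad
f^\pm_s=\tilde\phi(X^\pm_s,Y^\pm_s).
\]

\begin{lem}\label{freeze}
For $s\in[h,T]$,
\begin{equation}\label{first}
|f_s-f^+_s|\le C\Lambda h,\qquad |f^\pm_s-f^0_s|\le C\delta_s,\qquad
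|\E[f^0_s\mid\cG_r]|\le C\eps\br{Y_r}.
\end{equation}
If $\phi$ and $c$ have bounded second derivatives, then also
\begin{equation}\label{second}
|f^+_s+f^-_s-2f^0_s|\le C\delta_s^2 .
\end{equation}
\end{lem}

\begin{proof}
On $[r,s]$ we have $|X-X^+|\le C\Lambda h$ by \eqref{apriori}, and
$|X^\pm-X^0|\le\delta_s$. By \eqref{contr}, the corresponding fast paths obey the
same bounds up to a constant. This proves the first two estimates. Given $\cG_r$,
the process $Y^0$ is a frozen process run at speed $1/\eps$. The third estimate
thus follows from \eqref{mix} and $e^{-\beta h/\eps}=\eps$.

For \eqref{second}, let $\hat Y=(Y^++Y^-)/2$. If $\psi$ has bounded second
derivatives, Taylor's formula at the midpoint gives
\[
\big|\tfrac12\psi(X^+,Y^+)+\tfrac12\psi(X^-,Y^-)-\psi(X^0,\hat Y)\big|
\le C\delta_s^2\qquad\text{on }[r,s].
\]
With $\psi=c$, this and \eqref{contr} yield $|\hat Y_s-Y^0_s|\le C\delta_s^2$. With
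$\psi=\phi$, we then obtain \eqref{second} for $\phi$ in place of $\tilde\phi$.
This computation is pathwise, and its constants depend neither on $\eps$ nor on
$s-r$. It therefore also applies to the constant slow paths $x$ and $x\pm z$:
\[
|\phi(x+z,Y^{x+z,y}_s)+\phi(x-z,Y^{x-z,y}_s)-2\phi(x,Y^{x,y}_s)|\le C|z|^2 .
\]
Take expectations and let $s\to\infty$. We get
$|\bar\phi(x+z)+\bar\phi(x-z)-2\bar\phi(x)|\le C|z|^2$, and \eqref{second} follows.
\end{proof}

\subsection{Averaging of the controlled jump diffusion}

\begin{lem}\label{strong}
If $\phi$ is Lipschitz and $|\phi(x,y)|\le K\br x$, then for $1\le p<\alpha$,
\[
\Big\|\sup_{s\le T}\Big|\int_0^sf_\tau\,d\tau\Big|\,\Big\|_p\le C\sqrt h .
\]
\end{lem}

\begin{proof}
Since $|f_s|\le C\Lambda$, the first block $[0,h]$ and an incomplete last block
contribute at most $C\Lambda h$. On the other blocks put
$\theta_s=\E[f^0_s\mid\cG_{r(s)}]$ and write
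\[
f_s=(f_s-f^0_s)+\theta_s+(f^0_s-\theta_s).
\]
By \eqref{first} and \eqref{delta}, $\|f_s-f^0_s\|_p\le Ch^{1/\alpha}\le C\sqrt h$.
Next, $|\theta_s|$ is bounded both by $C\Lambda$ and by $C\eps\br{Y_r}$. Hence
$\E[|\theta_s|^2\mid\cG_0]\le C\Lambda\eps\le C\Lambda^2h$.

Finally, let $D_i=\int_{ih}^{(i+1)h}(f^0_s-\theta_s)\,ds$ for $1\le i\le T/h-1$.
This variable is $\cG_{(i+1)h}$-measurable, has mean zero given $\cG_{(i-1)h}$, and
satisfies $|D_i|\le C\Lambda h$. So $(D_{2i})$ and $(D_{2i+1})$ are martingale
difference sequences. Doob's $L^2$ inequality, applied to each of them conditionally
on $\cG_0$, gives
\[
\E\Big[\max_l\Big|\sum_{i\le l}D_i\Big|^2\,\Big|\,\cG_0\Big]
\le C\,\frac Th\,(\Lambda h)^2\le C\Lambda^2h .
\]
As $p<2$ and $\|\Lambda\|_p\le C$, the conditional Jensen inequality turns both
conditional bounds into $L^p$ bounds of size $C\sqrt h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
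By \As{b,L}, the functions $\tilde b$ and $\tilde L$ do not depend on $v$. So
Lemma \ref{strong} applies to them, with $\phi=b(\cdot,\cdot,v_0)$ and
$\phi=L(\cdot,\cdot,v_0)$ for any fixed $v_0\in U$. Put
$\xi_s=\int_0^s\tilde b(X_\tau,Y_\tau)\,d\tau$ and $\xi^*=\sup_{s\le T}|\xi_s|$. Then
\begin{align}
X_s&=x_0+\int_0^s\bar b(X_\tau,v_\tau)\,d\tau+\xi_s+\Ls_s,\label{Xdec}\\
J^\eps(v)&=\bar J(X,v)-\E\int_0^Te^{-\lambda s}\tilde L(X_s,Y_s)\,ds .\label{Jdec}
\end{align}
Gr\"onwall's inequality gives $\sup_s|X_s-\bar X_s|\le C\xi^*$, and
$\|\xi^*\|_p\le C\sqrt h$. This is the first bound. Since $\bar L$ and $g$ are
Lipschitz, it implies $|\bar J(X,v)-\bar J(\bar X,v)|\le C\sqrt h$. The last term of
\eqref{Jdec} is $O(\sqrt h)$, by Lemma \ref{strong} and integration by parts.
Taking the supremum over $v$ gives the second bound.
\end{proof}

For part (ii) we need to know that, in expectation, the error is of order $h$.

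\begin{lem}\label{weak}
Let $\phi$ be Lipschitz, and let $\phi$ and $c$ have bounded second derivatives.
Let $k\ge0$, and let $P:\R^n\to[-1,1]$ satisfy $|P(x+z)-P(x)|\le\br x^k|z|$ for all
$x,z$. If $s\in[h,T]$, $R\in[1,\infty]$, and $A\in\cF_r$ is contained in
$\{\br{X_r}\le R\}$, then
\[
|\E[\one_AP(X_s)f_s]|\le Ch\,\E[\Lambda(\Lambda\wedge R)^k].
\]
\end{lem}

\begin{proof}
Note that $\one_A\br{X_r}^k\le C(\Lambda\wedge R)^k$. With $P^+=P(X^+_s)$ and
$P^0=P(X_r)$, write
\[
P(X_s)f_s=\underbrace{P(X_s)f_s-P^+f^+_s}_{I_1}+\underbrace{P^+f^0_s}_{I_2}
+\underbrace{(P^+-P^0)(f^+_s-f^0_s)}_{I_3}+\underbrace{P^0(f^+_s-f^0_s)}_{I_4}.
\]
For $I_1$, use \eqref{first}, $|f_s|\le C\br{Y_s}$ and $|X_s-X^+_s|\le C\Lambda h$.
Since $\br{X^+_s}\le2\br{X_r}$ when $\delta_s\le1$,
\[
\one_A|I_1|\le C\big(h\Lambda(\Lambda\wedge R)^k+\one_{\{\delta_s>1\}}\big)\br{Y_s}.
\]
The first factor is $\cG_0$-measurable, so Lemma \ref{erg} and \eqref{delta} give the
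required bound.

For $I_2$, the variable $\one_AP^+$ is $\cG_r$-measurable, so
$|\E[\one_AI_2]|\le C\eps$ by \eqref{first} and Lemma \ref{erg}.

For $I_3$, we have $|I_3|\le C\br{X_r}^k(\delta_s^2\wedge\delta_s)$. By independence
and \eqref{delta}, $\E[\one_A|I_3|]\le Ch\,\E[\one_A\br{X_r}^k]$.

For $I_4$, reverse the sign of the increments of $\Ls$ after time $r$. This preserves
their law given $\cF_r$ and $\Lf$. It exchanges $f^+_s$ with $f^-_s$ and leaves
$f^0_s$ unchanged. Hence, by Lemma \ref{freeze} and \eqref{delta},
\[
|\E[\one_AI_4]|=\tfrac12\big|\E[\one_AP^0(f^+_s+f^-_s-2f^0_s)]\big|
\le C\,\E[\delta_s^2\wedge\delta_s]\le Ch .\qedhere
\]
\end{proof}

\section{The effective nonlocal HJB equation}

We shall apply Lemma \ref{weak} with $P$ a multiple of a component of
$\nabla\bar u$. This section supplies the regularity that is needed. We write
\[
[\psi]_x=\sup_{z\ne0}\frac{|\psi(x+z)-\psi(x)|}{|z|}.
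\]

\subsection{Classical solutions and verification}

\begin{lem}\label{pde}
Suppose that, for some $j\in\{0,1\}$ and $K_1,K_2<\infty$,
\[
|\bar H(x,q)-\bar H(x',q)|\le K_1\br q|x-x'|,\qquad
|\bar H(x,q)-\bar H(x,q')|\le(K_1\br x^j\wedge K_2)|q-q'| .
\]
Let $\bar g\in C^2$ have bounded first and second derivatives. Then \eqref{HJB} has a
solution $w\in C^{1,2}$ with $\nabla w$ and $\nabla^2w$ bounded. Moreover,
\[
[\nabla w(t,\cdot)]_x\le C\br x^{j/\gamma}\qquad\text{for all }t,x,
\]
where $C$ depends on $\bar H$ only through $K_1$ and an upper bound for
$\|\nabla w\|_\infty$.
\end{lem}

\begin{proof}
Let $S_t\psi(x)=e^{-\lambda t}\E\psi(x+\Ls_t)$. For bounded and for Lipschitz
$\psi$, respectively,
\begin{equation}\label{kernel}
\|\nabla S_t\psi\|_\infty\le Ct^{-1/\alpha}\|\psi\|_\infty,\qquad
|\nabla^2S_t\psi(x)|\le Ct^{-1/\alpha}[\psi]_x .
\end{equation}
Indeed, for a Gaussian kernel of variance $\Sigma$ these bounds hold with
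$\Sigma^{-1/2}$ in place of $t^{-1/\alpha}$, by differentiating the kernel. By
subordination, $\Ls_t$ is Gaussian with an independent random variance
$t^{2/\alpha}\Sigma$, where $\Sigma$ is positive $\alpha/2$-stable and
$\E\Sigma^{-1/2}<\infty$.

For bounded continuous $Q:[0,T]\times\R^n\to\R^n$, set
\[
w_Q(t)=S_{T-t}\bar g+\int_t^TS_{s-t}\bar H(\cdot,Q(s,\cdot))\,ds .
\]
The function $\bar H(\cdot,Q)$ differs from the Lipschitz function $\bar H(\cdot,0)$
by a bounded one, so $\nabla w_Q$ is bounded and continuous. Let $\|Q\|_*$ and
$[Q]_*$ be the suprema over $t$ of $e^{-a(T-t)}$ times the uniform norm and the
Lipschitz constant of $Q(t,\cdot)$. Since
$\int_0^\infty s^{-1/\alpha}e^{-as}ds\to0$ as $a\to\infty$, \eqref{kernel} gives, for
large $a$,
\[
\|\nabla w_Q-\nabla w_{Q'}\|_*\le\tfrac12\|Q-Q'\|_*,\qquad
[\nabla w_Q]_*\le C+\tfrac12\|Q\|_*+\tfrac12[Q]_* .
\]
The iterates of $Q\mapsto\nabla w_Q$ from $0$ therefore converge to a fixed point $Q$
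that is Lipschitz in $x$. Put $w=w_Q$. The source term $G=\bar H(\cdot,\nabla w)$ is
continuous and uniformly Lipschitz in $x$, so $\nabla^2w$ is bounded and continuous
by \eqref{kernel}. For $0<d\le T-t$ we have Duhamel's formula
\begin{equation}\label{duh}
w(t)=S_dw(t+d)+\int_0^dS_sG(t+s)\,ds .
\end{equation}
Letting $d\downarrow0$ shows that $w$ is $C^1$ in time and solves \eqref{HJB}.

Now let $k=j/\gamma$ and $M=\sup_{t,x}\br x^{-k}[\nabla w(t)]_x$, which is finite.
From here on, constants do not involve $K_2$. We have
$[G(s)]_x\le C(1+M\br x^{j+k})$. Fix $x$ and $\eta\in(0,1)$, and use \eqref{duh} with
$d^{1/\alpha}=\eta\br x^{-k}$. By \eqref{kernel},
\[
|\nabla^2w(t,x)|\le Cd^{-1/\alpha}+Cd^{\gamma/\alpha}(1+M\br x^{j+k})
\le C(\eta^{-1}+\eta^\gamma M)\br x^k .
\]
If $d>T-t$, the same bound follows by starting from time $T$, since $\nabla^2\bar g$
is bounded. Use this estimate for increments of $\nabla w$ of length at most $1$, and
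$\|\nabla w\|_\infty$ for longer ones. We get $M\le C(\eta^{-1}+\eta^\gamma M)$.
Choosing $\eta$ small gives $M\le C$.
\end{proof}

For the rest of this section assume \As{b,L} and $(\mathbf A')$. Since $\tilde b$ and
$\tilde L$ do not depend on $v$,
\[
\bar H(x,q)=\sup_{v\in U}[\bar b(x,v)\cdot q-\bar L(x,v)] .
\]
Thus Lemma \ref{pde} applies whenever $\bar b$ is bounded. The next lemma is the
usual verification argument with an extra drift.

\begin{lem}\label{verif}
Let $\bar b$ be bounded, and let $w$ be given by Lemma \ref{pde}. Suppose that each
control $v$ determines, in a non-anticipating way, a progressive process $\zeta$ with
$|\zeta|\le C\Lambda$. Let $dZ_s=(\bar b(Z_s,v_s)+\zeta_s)\,ds+d\Ls_s$ and $Z_0=x_0$.
Then
\[
\Big|\sup_{v\in\cU}\bar J(Z,v)-w(0,x_0)\Big|
\le\sup_{v\in\cU}\int_0^T\big|\E[\nabla w(s,Z_s)\cdot\zeta_s]\big|\,ds .
\]
In particular, taking $\zeta=0$ and varying the initial time and point, $w=\bar u$.
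\end{lem}

\begin{proof}
Let
$\rho(s,x,v)=\bar H(x,\nabla w(s,x))-\bar b(x,v)\cdot\nabla w(s,x)+\bar L(x,v)\ge0$.
Apply It\^o's formula to $e^{-\lambda s}w(s,Z_s)$. The local martingale is a
martingale, because $\nabla w$ and $\nabla^2w$ are bounded and $\alpha>1$. We obtain
\[
\bar J(Z,v)-w(0,x_0)
=\E\int_0^Te^{-\lambda s}\big[\nabla w(s,Z_s)\cdot\zeta_s-\rho(s,Z_s,v_s)\big]\,ds .
\]
It remains to make the $\rho$ term arbitrarily small by the choice of $v$. We have
$\inf_v\rho=0$ and $\rho\le C\br x$, and $\rho$ is continuous in $(s,x)$ uniformly in
$v$. So for each integer $i\ge1$ there is a countably valued Borel map $\nu$ with
$\rho(s,x,\nu(s,x))\le1/i$. Define a control step by step by
$v_s=\nu(s_i,Z_{s_i})$, where $s_i=\lfloor is\rfloor/i$. Then $|Z|\le C\Lambda$, and
for each $s$, almost surely,
\[
|Z_s-Z_{s_i}|\le C\Lambda/i+|\Ls_s-\Ls_{s_i}|\longrightarrow0\qquad(i\to\infty).
\]
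Dominated convergence gives $\E\int_0^T\rho(s,Z_s,v_s)\,ds\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{main}(ii)}

\noindent\textbf{Step 1} (reduction to bounded $\bar b$). If $b$ is bounded, put $j=0$.
Otherwise put $j=1$ and replace $b$ by $\bar b(\pi_Nx,v)+\tilde b(x,y)$, where $\pi_N$
is the projection onto the ball $\{|x|\le N\}$. The new drift has bounded average and
satisfies \As{b} and \As{b,L} uniformly in $N$. Its centered part is still $\tilde b$,
so Lemmas \ref{strong} and \ref{weak} apply to it with the original
$\phi=b(\cdot,\cdot,v_0)$, uniformly in $N$. By \eqref{apriori}, the replacement
changes no trajectory on $\{C\Lambda\le N\}$. It therefore changes $u^\eps$ and
$\bar u$ by at most $C\E[\Lambda\one_{\{C\Lambda>N\}}]$, which tends to $0$.

So we may assume that $\bar b$ is bounded, provided our constants do not depend on $N$.
By Gr\"onwall's inequality in \eqref{avg}, $\bar u$ is Lipschitz in $x$, uniformly in
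$N$. Lemmas \ref{pde} and \ref{verif} now give, also uniformly in $N$,
\begin{equation}\label{grad}
|\nabla\bar u|\le C,\qquad [\nabla\bar u(s,\cdot)]_x\le C\br x^k,\qquad k=j/\gamma .
\end{equation}

\smallskip
\noindent\textbf{Step 2} (switching off the fluctuation far from the origin). Fix
$R\in[1,\infty]$. Let $\sigma$ be the first $s\in[h,T]$ with $\br{X_{r(s)}}>R$, and
let $\sigma=T$ if there is none. In Lemma \ref{verif} take
\[
\zeta_s=\one_{\{s<\sigma\}}\tilde b(X_s,Y_s).
\]
By \eqref{Xdec}, $Z=X$ on $[0,\sigma]$ and
$\sup_s|X_s-Z_s|\le C\xi^*\one_{\{\sigma<T\}}$. Let $1<p<\alpha$. By \eqref{apriori},
$\PP(\sigma<T)\le CR^{-p}$. H\"older's inequality and Lemma \ref{strong} give
\begin{equation}\label{switch}
|\bar J(X,v)-\bar J(Z,v)|\le C\sqrt h\,R^{1-p}.
\end{equation}

\smallskip
\noindent\textbf{Step 3} (conclusion). For $h\le s<T$, the event $\{s<\sigma\}$ lies
in $\cF_{r(s)}$ and is contained in $\{\br{X_{r(s)}}\le R\}$. By \eqref{grad} and
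Lemma \ref{weak}, applied to each component,
\[
|\E[\nabla\bar u(s,Z_s)\cdot\zeta_s]|\le Ch\,\E[\Lambda(\Lambda\wedge R)^k].
\]
The same lemma with $P=1$, $k=0$, $R=\infty$ and $A$ the whole space gives
$|\E\tilde L(X_s,Y_s)|\le Ch$. For $s<h$, both expectations are bounded by $C$.
Combining these bounds with \eqref{Jdec}, \eqref{switch} and Lemma \ref{verif}, we
arrive at
\[
|u^\eps(0,x_0,y_0)-\bar u(0,x_0)|
\le C\sqrt h\,R^{1-p}+Ch\,\E[\Lambda(\Lambda\wedge R)^k].
\]
If $b$ is bounded, then $k=0$, and $R=\infty$ gives the bound $Ch$. Otherwise
$k=1/\gamma>p-1$, so $\Lambda(\Lambda\wedge R)^k\le\Lambda^pR^{k+1-p}$. With
$R=h^{-\gamma/2}$, both terms are at most $Ch^{(1+\gamma(p-1))/2}$. Since $p-1$ can be
taken arbitrarily close to $\gamma$, the theorem follows. \qed

\section{Concluding remarks.}

The strong rate in Theorem \ref{main}(i) is better than the order $1-1/\alpha_2$,
which is optimal in the setting of \cite{SXX}. There is no conflict: the extremal
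example $b(x,y)=y$ of that paper is excluded by \As{b}. Boundedness in $y$ is what
makes the blocks $D_i$ conditionally square integrable. A related transition between
stable and Gaussian fluctuations is studied by Zhao, Liu and Wang \cite{ZLW}.

We do not claim that the exponent in Theorem \ref{main}(ii) is sharp for unbounded
$b$. The loss comes from the weight in \eqref{grad}, together with the heavy tail of
$\Lambda$. For bounded $b$, a factor $\log(1/\eps)$ separates our upper bound from
the lower bound in Remark \ref{counter}.

\section*{Appendix A. Proof of Theorem \ref{qual}.}

Here neither \As{b,L} nor $(\mathbf A')$ is assumed. Replace $b$ by
$b_N=b(\pi_Nx,y,v)$, and denote the resulting payoff, value function and Hamiltonian
by $J^\eps_N$, $u^\eps_N$ and $H_N$. By \eqref{apriori}, $|u^\eps_N|\le C\br x$ with
$C$ independent of $N$ and of the point, and
$|u^\eps-u^\eps_N|\le C\E[\Lambda\one_{\{C\Lambda>N\}}]$. The last quantity tends to
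$0$ locally uniformly in the starting point.

Let $g_N$ be a mollification of $\bar g$ with $|g_N-\bar g|\le1/N$. By Lemma
\ref{erg}, $\bar H_N$ satisfies the hypotheses of Lemma \ref{pde}. Let $w_N$ be the
solution with Hamiltonian $\bar H_N$ and terminal value $g_N$. The functions
$\phi_s(x,y)=H_N(x,y,\nabla w_N(s,x))$ are Lipschitz, uniformly in $s$. With
$\rho=\phi_s-b_N\cdot\nabla w_N+L\ge0$, It\^o's formula gives
\begin{align*}
J^\eps_N(v)-w_N(0,x_0)
={}&\E\int_0^Te^{-\lambda s}\big[\tilde\phi_s(X_s,Y_s)-\rho(s,X_s,Y_s,v_s)\big]\,ds\\
&+e^{-\lambda T}\E\big[\tilde g(X_T,Y_T)+(\bar g-g_N)(X_T)\big].
\end{align*}
For fixed $\eps$, the process $(X,Y)$ and its drift are bounded by a finite random
variable that does not depend on $v$. The step controls in the proof of Lemma
\ref{verif}, now based on $(X,Y)$, therefore make the $\rho$ term arbitrarily small.
For $s,T\ge h$, the expectations of $\tilde\phi_s(X_s,Y_s)$ and $\tilde g(X_T,Y_T)$
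are at most $C_Nh^{1/\alpha}$ in absolute value, by \eqref{first} and \eqref{delta}.
The times $s<h$ contribute at most $C_Nh$. Restoring the initial time, we get
\[
|u^\eps_N(t,x,y)-w_N(t,x)|\le C_Nh^{1/\alpha}+1/N\qquad(t\le T-h),
\]
locally uniformly in $(x,y)$.

Let $\eps\to0$ and then $N\to\infty$. It follows that $|w_N|\le C\br x$, that $w_N$
converges locally uniformly on $[0,T]\times\R^n$ to some $u$, and that
$u^\eps\to u$ as claimed. Since $\bar H_N=\bar H$ for $|x|\le N$, the limit $u$ is a
viscosity solution of \eqref{HJB} by the usual stability argument (see \cite{BI}).
The common linear bound justifies the passage to the limit in the nonlocal term.

For uniqueness, fix $1<p<\alpha$ and let $\psi=e^{a(T-t)}(1+|x|^2)^{p/2}+1/t$. For
large $a$,
\[
\partial_t\psi-(-\Delta)^{\alpha/2}\psi+K\br x|\nabla\psi|<0 .
\]
Let $u'$ be a continuous viscosity solution with at most linear growth, and let
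$\eta>0$. For large $N$, a positive supremum of $u'-w_N-\eta\psi$ would be attained
at a point with $0<t<T$ and $|x|<N$. At that point the test function $w_N+\eta\psi$
would violate the subsolution inequality. Hence $u'\le u+\eta\psi$, and symmetrically
$u'\ge u-\eta\psi$. Letting $\eta\to0$ gives $u'=u$. \qed

\begin{thebibliography}{99}

\bibitem{AB} O. Alvarez and M. Bardi, Viscosity solutions methods for singular
perturbations in deterministic and stochastic control, \emph{SIAM J. Control Optim.}
40 (2001), 1159--1188.

\bibitem{BYY} J. Bao, G. Yin and C. Yuan, Two-time-scale stochastic partial
differential equations driven by $\alpha$-stable noises: averaging principles,
\emph{Bernoulli} 23 (2017); arXiv:1609.09287.

\bibitem{BK} M. Bardi and H. Kouhkouh, Singular perturbations in stochastic optimal
control with unbounded data, arXiv:2208.00655.

\bibitem{BI} G. Barles and C. Imbert, Second-order elliptic integro-differential
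equations: viscosity solutions' theory revisited, \emph{Ann. Inst. H. Poincar\'e Anal.
Non Lin\'eaire} 25 (2008), 567--585.

\bibitem{Be} S. Bernstein, Sur l'extension du th\'eor\`eme limite du calcul des
probabilit\'es aux sommes de quantit\'es d\'ependantes, \emph{Math. Ann.} 97 (1927),
1--59.

\bibitem{Br} C.-E. Br\'ehier, Orders of convergence in the averaging principle for
SPDEs: the case of a stochastically forced slow component, arXiv:1810.06448.

\bibitem{DI} J. Droniou and C. Imbert, Fractal first-order partial differential
equations, \emph{Arch. Ration. Mech. Anal.} 182 (2006), 299--331.

\bibitem{Ev} L. C. Evans, The perturbed test function method for viscosity solutions
of nonlinear PDE, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 111 (1989), 359--375.

\bibitem{GM} D. Ghilli and C. Marchi, Rate of convergence for singular perturbations
of Hamilton--Jacobi equations in unbounded spaces, arXiv:2201.04592.

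\bibitem{GS} M. B. Giles and L. Szpruch, Antithetic multilevel Monte Carlo estimation
for multi-dimensional SDEs without L\'evy area simulation, \emph{Ann. Appl. Probab.}
24 (2014), 1585--1620.

\bibitem{Im} C. Imbert, A non-local regularization of first order Hamilton--Jacobi
equations, \emph{J. Differential Equations} 211 (2005), 218--246.

\bibitem{KM} S. Kassing and A. Miwa, Strong averaging principle and long-time dynamics
for fast-slow SDEs with increasing time-scale separation and degenerate noise,
arXiv:2608.23462.

\bibitem{Kh} R. Z. Khasminskii, On the principle of averaging the It\^o's stochastic
differential equations, \emph{Kybernetika} 4 (1968), 260--279.

\bibitem{PV} E. Pardoux and A. Yu. Veretennikov, On the Poisson equation and diffusion
approximation. I, \emph{Ann. Probab.} 29 (2001), 1061--1085.

\bibitem{SXX} X. Sun, L. Xie and Y. Xie, Strong and weak convergence rates for
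slow-fast stochastic differential equations driven by $\alpha$-stable process,
\emph{Bernoulli} 28 (2022); arXiv:2004.02595.

\bibitem{YY} Q.-C. Yang and K. Yin, Strong and weak convergence rates for slow-fast
system driven by multiplicative L\'evy noises, arXiv:2603.03974.

\bibitem{ZZZ} Q. Zhang, Y. Zhang and A. Zhang, Singular perturbations of nonlocal HJB
equations in multiscale stochastic control, arXiv:2410.22141. Theorem and section
numbers refer to the version with this title.

\bibitem{ZLW} Q. Zhao, X. Liu and W. Wang, Stable and Gaussian fluctuation limit of a
L\'evy-driven slow-fast system, arXiv:2609.09906.

\end{thebibliography}

\end{document}
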